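# Estimating Every Density-Matrix Element from a Dimension-Independent Number of Local Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial quantum shadow tomography obtains density-matrix elements from subsets of the $3^n$ local Pauli settings, and it uses all of them to reach every element. We show that, once an additive error $\epsilon$ is allowed, the number of local settings need not grow with $n$. For any $n$-qubit state, ensemble readout in $O(\epsilon^{-2}\log(1/\epsilon))$ product bases, drawn at random in advance, estimates all $4^n$ elements simultaneously. For platforms that measure one copy at a time, we give a protocol with $\sqrt n\,\epsilon^{-O(1)}$ settings and $\exp O(\sqrt{n\log(1/\epsilon)})$ copies. This number of copies is optimal among nonadaptive separable measurements, up to the constant in the exponent. Randomness and non-Pauli axes are both necessary: if either is given up, the optimal number of settings is $\exp\Theta(\sqrt{n\log(1/\epsilon)})$, even with exact readout.

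## I. Introduction

Classical shadows allow one to measure a quantum state first and decide later which properties to predict [2]. The matrix elements $\rho_{xy}=\langle x|\rho|y\rangle$ are among the most basic such properties. With entangling gates they are easy to estimate. Mutually unbiased bases or global Clifford measurements give any element with a number of copies independent of the dimension [3, 4]. Two entangling circuits give all elements whose indices differ on a prescribed set of qubits [5].

Without entangling gates, an element can still be estimated efficiently if it is named before the measurement [6]. The elements to measure can also be selected after reading the diagonal [6, 7]. The difficulty is to choose single-qubit measurements in advance that serve every element. For example, the phase of a GHZ state is invisible to all but a fraction $(2/3)^n$ of the Pauli settings.

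Sengupta, Chatterjee, Sreejith and Mahesh [1] approached this problem by grouping elements by *active order*, the Hamming distance between $x$ and $y$. Their partial quantum shadow tomography (PQST) recovers all elements of order $k$ from $\binom nk2^k+1$ local Clifford unitaries, so the whole matrix takes $3^n$. They demonstrated it in NMR, where one setting yields all populations and the number of settings is the main cost. They proposed finding the optimal subsets of settings as a direction for further work. The cost of settings has also been studied in multi-shot shadow estimation [8, 9] and in recent tomography protocols with shallow entangling circuits [10].

Here we determine how this cost depends on $n$, for arbitrary states and additive error $\epsilon$. The table summarizes the results at constant failure probability, with $\ell=\lceil\log_2(2/\epsilon)\rceil$ and $\ell$ at most a small multiple of $n$. All rows are nonadaptive and use only single-qubit measurements.

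| Design | Settings | Readout |
|---|---|---|
| PQST, exact recovery [1] | $3^n$ | ensemble |
| Best subset of Pauli settings (Theorems 3, 4) | $e^{\Theta(\sqrt{n\ell})}$ | ensemble |
| Best deterministic list of product bases (Theorems 3, 4) | $e^{\Theta(\sqrt{n\ell})}$ | ensemble |
| Random cube diagonals (Theorem 1) | $O(\epsilon^{-2}\log(1/\epsilon))$ | ensemble |
| Random axes at several tilts (Theorems 2, 4) | $\sqrt n\,\epsilon^{-O(1)}$ | $e^{\Theta(\sqrt{n\ell})}$ copies, optimal |

Several tools are borrowed. Tetrahedral directions have been used for shadows as generalized measurements [11], whereas we measure projectively and bound the variance between settings. Trading bias for variance through a polynomial is the method of population recovery [12], and biased shadows appear in [13]. Our polynomial is a variant of known approximants to the AND function [14, 15]. The lower bounds use dual polynomials to build indistinguishable objects, as in [16].

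Section II sets up the problem and gives the ensemble protocol. Section III extends it to the optimal number of copies. Section IV treats structured operators and Pauli subsets, and Sec. V gives the lower bounds. We conclude in Sec. VI. The longer proofs are in the appendices.

## II. Theory

### A. Settings, readout and active orders

A *setting* is a product basis, specified by one Bloch axis for each qubit. A *shot* measures one copy of $\rho$ in that basis. *Ensemble readout* returns all $2^n$ populations exactly, as in the model of NMR diagonal tomography in [1].

A *design* is a list of settings and shot numbers. It may be random, but it depends neither on $\rho$ nor on any outcome. We call a design and its estimator *$(\epsilon,\delta)$-accurate* if, for every state $\rho$,

$$
\Pr\Big[\max_{x,y}|\widehat\rho_{xy}-\rho_{xy}|\le\epsilon\Big]\ge1-\delta .
$$

The probability is over the design and the outcomes. Throughout, $0<\epsilon\le1/2$ and $0<\delta\le1/3$, and implied constants are absolute. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms.

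Suppose an operator $\widehat O$ is diagonal in the basis of a setting. Ensemble readout then gives $\operatorname{Tr}(\rho\widehat O)$. A shot gives an unbiased sample of this number, with second moment $\operatorname{Tr}(\rho\,\widehat O^\dagger\widehat O)$.

For an element $\rho_{xy}$, let $A=\{i:x_i\ne y_i\}$ be its active set. We call the other qubits *spectators*. All our distributions of settings are invariant under bit flips, so when analyzing one element we may take $y=0^n$. With $\sigma=|0\rangle\langle1|$, we then have

$$
\rho_{xy}=\operatorname{Tr}\big[\rho\;\sigma^{\otimes A}\otimes|0\rangle\langle0|^{\otimes A^c}\big].
$$

### B. From one element to all elements

Positivity removes the need for a union bound over $4^n$ elements. The thresholding idea is that of [6, 7], but here it is used only in post-processing.

**Lemma 1.** *Suppose a random experiment, called a block, provides for every $(x,y)$ an estimator of $\rho_{xy}$ with bias at most $\epsilon/2$ and variance at most $V\ge1$. Then $O(V\epsilon^{-2}\log\frac1{\epsilon\delta})$ independent blocks and $O(\epsilon^{-2}\log\frac1{\epsilon\delta})$ computational-basis shots give an $(\epsilon,\delta)$-accurate estimate.*

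*Proof.* Take $N_0=\lceil\epsilon^{-2}\ln(2/(\epsilon^2\delta))\rceil$ computational-basis shots. At most $\epsilon^{-2}$ strings have $\rho_{xx}>\epsilon^2$, and all of them are observed with probability at least $1-\delta/2$. On this event, if $x$ or $y$ is not observed, then $|\rho_{xy}|\le\sqrt{\rho_{xx}\rho_{yy}}\le\epsilon$, and we output zero.

At most $N_0^2$ pairs remain, and they are independent of the blocks. Apply the median-of-means estimator to the real and imaginary parts of each, with accuracy $\epsilon/3$ and failure probability $\delta/(4N_0^2)$. This takes $O(V\epsilon^{-2}\log(N_0/\delta))$ blocks. ∎

### C. Tilted single-qubit measurements

For each qubit, independently and uniformly draw a phase $\omega_i\in\{(\pm1\pm\mathrm i)/\sqrt2\}$ and a sign $r_i\in\{\pm1\}$. The setting with *tilt* $\tau>0$ measures

$$
M_i=\omega_i\sigma+\bar\omega_i\sigma^\dagger+\tau r_iZ,\qquad M_i^2=(1+\tau^2)\mathbb 1 .
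$$

We use two multiples of this observable:

$$
\begin{aligned}
F_i&=\bar\omega_iM_i=\sigma+\bar\omega_i^2\,\sigma^\dagger+r_i\bar\omega_i\,\tau Z,\\
G_i&=r_iM_i/\tau=Z+\tau^{-1}\big(r_i\omega_i\,\sigma+r_i\bar\omega_i\,\sigma^\dagger\big).
\end{aligned}\tag{1}
$$

Since $\mathbb E\,\omega_i^2=\mathbb E\,r_i=0$, the random variables $(1,\bar\omega_i^2,r_i\bar\omega_i)$ are orthonormal. So are $(1,r_i\omega_i,r_i\bar\omega_i)$. In particular, $\mathbb EF_i=\sigma$ and $\mathbb EG_i=Z$.

### D. Protocol for ensemble systems

At $\tau=1/\sqrt2$ we have $M_i=(\pm X\pm Y\pm Z)/\sqrt2$. Each qubit is then measured along a random body diagonal of the cube, at the magic angle of NMR.

**Theorem 1.** *For every $n$, there is an $(\epsilon,\delta)$-accurate design consisting of the computational basis and $O(\epsilon^{-2}\log\frac1{\epsilon\delta})$ random cube-diagonal settings, with ensemble readout. Alternatively, it suffices to take $\lceil(3/2)^n\rceil$ shots in each random setting and $O(\epsilon^{-2}\log\frac1{\epsilon\delta})$ shots in the computational basis.*

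*Proof.* Use the operator

$$
\widehat O=\bigotimes_{i\in A}F_i\otimes\bigotimes_{i\notin A}\frac{\mathbb 1+G_i}2 .\tag{2}
$$

It is diagonal in the measured basis and has mean $|y\rangle\langle x|$. By (1), each factor is a sum of three fixed operators with orthonormal random coefficients. These operators are

$$
\sigma,\ \ \sigma^\dagger,\ \ Z/\sqrt2\quad(i\in A),\qquad\qquad|0\rangle\langle0|,\ \ \sigma/\sqrt2,\ \ \sigma^\dagger/\sqrt2\quad(i\notin A).
$$

Each triple is Hilbert–Schmidt orthogonal, with norms at most one. Both properties pass to tensor products. Hence $\widehat O=\sum_s\chi_sE_s$, where the random variables $\chi_s$ are orthonormal and the operators $E_s$ are orthogonal with $\|E_s\|_2\le1$. Bessel's inequality gives

$$
\mathbb E\,|\operatorname{Tr}(\rho\widehat O)|^2=\sum_s|\operatorname{Tr}(\rho E_s)|^2\le\operatorname{Tr}\rho^2\le1 .\tag{3}
$$

Lemma 1 now applies with $V=1$.

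For finitely many shots, note that $F_i^\dagger F_i=\frac32\mathbb 1$ and $\mathbb E[(\mathbb 1+G_i)^2/4]=\mathbb 1+Z/2$. Thus $\mathbb E\,\widehat O^\dagger\widehat O\preceq(3/2)^n\mathbb 1$, and the stated number of shots adds at most one to the variance. ∎

Equation (2) is the ordinary local shadow estimator for these axes. Its single-shot variance can be exponentially large. Equation (3) shows that this is shot noise, which an ensemble removes.

## III. Generalized protocol

The protocol above uses exponentially many copies. Allowing a modest number of additional settings reduces this to the optimum.

**Theorem 2.** *Let $\ell\le n$ and $\sqrt{n\ell}\le\kappa\le n$. There is an $(\epsilon,\delta)$-accurate design of product bases with*

$$
\frac n\kappa\,\epsilon^{-O(1)}\log\frac1\delta\ \text{ settings}\qquad\text{and}\qquad e^{O(\kappa)}\log\frac1\delta\ \text{ copies in total.}
$$

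*In particular, $\sqrt n\,\epsilon^{-O(1)}\log(1/\delta)$ settings and $e^{O(\sqrt{n\ell})}\log(1/\delta)$ copies suffice.*

An active qubit multiplies the second moment of a shot by $1+\tau^2$, which favors a small tilt. A spectator, however, carries noise proportional to $1/\tau$. We control this noise in two steps.

The first step replaces the spectator projector by a polynomial with small finite differences. For a polynomial $p$, let $p_j=\Delta^jp$ be its $j$th forward difference, and put

$$
\Phi_j=\max_{w=0,\dots,n-j}\binom{2w+j}j\,p_j(w)^2 .
$$

**Lemma 2.** *There is an absolute constant $\lambda$ with the following property. For $\ell\le n$, some real polynomial $p$ has $p(0)=1$ and $|p(w)|\le2^{-\ell}$ for $w=1,\dots,n$, and it satisfies*

$$
|p_j(w)|\le(\lambda\ell/j)^j\quad(j\ge1,\ 0\le w\le n-j),\qquad\sum_{j=0}^nu^j\Phi_j\le e^{\lambda u\ell}\quad(u\ge1).\tag{4}
$$

The proof is in Appendix A. Let $P$ be the multilinear polynomial in the spectator variables that equals $p(\#\{i:z_i=-1\})$ on $\{\pm1\}^{A^c}$. Define

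$$
\widehat O(\tau)=\bigotimes_{i\in A}F_i\otimes P\big((G_i)_{i\notin A}\big).\tag{5}
$$

This is a Laurent polynomial in $\tau$, and the large fluctuations come from its negative powers. The second step cancels the important ones by Richardson extrapolation. Set

$$
t=\kappa/n,\qquad\tau_0=2^{-12}\sqrt t,\qquad u=2^{20}/\tau_0^2,\qquad J=\lceil3\lambda u\ell\rceil=O(\ell/t).
$$

One block of the protocol is as follows.

1. Draw the phases $\omega_i$ and signs $r_i$ once.
2. Keeping them fixed, take $e^{O(\kappa)}$ shots at each tilt $\tau_\nu=\tau_0(1+\nu/(2J))$, for $\nu=0,\dots,2J$.
3. For a requested element, compute the empirical mean of $\widehat O(\tau_\nu)$ at each tilt.
4. Combine these means with the real weights $\alpha_\nu$ determined by $\sum_\nu\alpha_\nu\tau_\nu^j=\delta_{j0}$ for $|j|\le J$.

Only steps 3 and 4 refer to the element. Appendix B shows that a block has bias at most $\epsilon/2$ and variance $\epsilon^{-O(1)}$, and completes the proof of Theorem 2.

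## IV. Structured operators

### A. Observables accessible from the same data

The guarantees above hold for all elements at once. Therefore

$$
|\operatorname{Tr}(O\widehat\rho)-\operatorname{Tr}(O\rho)|\le\epsilon\sum_{x,y}|O_{xy}|
$$

for every $O$, including operators chosen after seeing the data. For example, the fidelities with all pure states having at most $s$ nonzero amplitudes are obtained to within $s\epsilon$. No sparsity is assumed of $\rho$.

The cube-diagonal design also does not single out the computational basis.

**Corollary.** *With probability at least $1-\delta$, ensemble readout in $O((n+\log(1/\delta))/\epsilon^2)$ random cube-diagonal settings gives, to within $\epsilon$, every matrix element of every reduced state of $\rho$ in every product of Pauli eigenbases.*

*Proof.* The single-qubit Clifford group permutes the four diagonals. A random setting restricted to a subsystem is a random setting of the same kind. Hence (3) applies to each of the at most $13^n$ elements in question. Use median of means and a union bound. ∎

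In particular, $O(n/\epsilon^2)$ settings predict every population of all $3^n$ Pauli settings.

### B. Optimal subsets of Pauli settings

If only the unitaries of PQST are available, the polynomial of Lemma 2 still gives a large saving.

**Theorem 3.** *Let $\ell\le n$ and $1\le k\le n$. There is a fixed set of $n\,e^{O(\sqrt{k\ell}+\ell)}$ Pauli settings whose populations determine every element of active order at most $k$, for every state, to within $\epsilon$.*

The proof is in Appendix C. At constant error, this replaces the $\binom nk2^k+1$ settings of PQST by $n\,e^{O(\sqrt k)}$. Applying Theorem 4(a) below to $k$ of the qubits shows that the exponent $\sqrt{k\ell}$ is optimal when $\ell$ is at most a small multiple of $k$.

## V. Sample complexity and lower bounds

**Theorem 4.** *There is a constant $c_0>0$ such that the following hold for $2^{-c_0n}\le\epsilon\le1/12$.*

*(a) An $(\epsilon,1/3)$-accurate design of Pauli settings needs $e^{\Omega(\sqrt{n\ell})}$ settings, even if it is random and has ensemble readout.*

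*(b) A fixed list of arbitrary product bases whose populations determine all elements of every state to within $\epsilon$ needs $e^{\Omega(\sqrt{n\ell})}$ settings.*

*(c) An $(\epsilon,1/3)$-accurate protocol that measures each copy with a fully separable POVM needs $e^{\Omega(\sqrt{n\ell})}$ copies, if the POVMs are chosen independently of the outcomes.*

*(d) Every $(\epsilon,1/3)$-accurate design of product bases needs $\Omega(1/\epsilon)$ settings, even with ensemble readout.*

The proof is in Appendix D. Theorem 3 matches (a) and (b), and Theorem 2 matches (c). Part (b) is consistent with Theorem 1: every short list fails on some state, but each state is handled by most random lists. It holds however ill-conditioned the reconstruction is allowed to be.

Part (c) covers generalized single-qubit measurements and feed-forward within a copy. Feedback between copies evades it. One can first find the list in Lemma 1 and then apply the selected-entry method of [6], using $\mathrm{poly}(1/\epsilon)$ copies. Entrywise estimation of arbitrary states thus has a superpolynomial advantage from adaptivity. Reference [17] gives such an advantage for a specially constructed family under Pauli measurements.

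One formula in [1] appears to conflict with (c), namely the variance bound $|\zeta_k|\,2^{-n}\|O\|_2^2$ for $k$-active observables, where $\zeta_k$ is the set of sampled unitaries. Its derivation assumes that each unitary diagonalizes only one string in the expansion of $O$. This fails when strings differ only by $Z$ factors. For $O=X\otimes|0\rangle\langle0|^{\otimes(n-1)}$ and $\rho=|0^n\rangle\langle0^n|$, the variance is $3$, while the formula gives $6/2^n$. We do not use that bound.

## VI. Conclusion

The number of local settings needed to estimate all density-matrix elements is independent of the number of qubits, provided the axes are random and tilted away from the Pauli directions. The remaining cost is statistical precision. The optimal nonadaptive copy count is $\exp\Theta(\sqrt{n\log(1/\epsilon)})$, and polynomially many settings attain it.

These results concern additive error in each element, so they are most informative for states with large entries. They do not give reconstruction in trace norm. They assume ideal local rotations, and the constants in Theorem 2 are far from optimized.

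Two questions remain. The optimal number of settings lies between $1/\epsilon$ and $\epsilon^{-2}\log(1/\epsilon)$, and we have not closed this gap. We also do not know whether the trade-off in Theorem 2 is optimal for intermediate $\kappa$.

## Appendix A: The approximating polynomial

We prove Lemma 2. Let $s=\lceil\sqrt{4en/\ell}\rceil$ and define

$$
\phi(w)=\Big(\frac{\sin s\theta}{s\sin\theta}\Big)^2,\qquad w=2n\sin^2\theta .
$$

This is a polynomial in $w$ of degree $s-1$. It has $\phi(0)=1$, and $0\le\phi(w)\le\min\{1,\ell/(2ew)\}$ on $[0,2n]$. Put

$$
p(w)=\phi(w)^\ell\prod_{i=1}^\ell\Big(1-\frac wi\Big).
$$

Its degree is $d=\ell s\le5\sqrt{n\ell}$. It equals one at $0$ and vanishes at $1,\dots,\ell$.

For $w\in[b,b+1]\subseteq[0,\ell]$ with $b$ an integer, the product has modulus at most $b!(\ell-b)!/\ell!\le1$. For $w\ge\ell$ it has modulus at most $w^\ell/\ell!\le(ew/\ell)^\ell$. Hence $|p|\le1$ on $[0,2n]$, and $|p|\le2^{-\ell}$ on $[\ell,2n]$.

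To bound the derivatives, write $w=n(1-v)$. As a polynomial in $v$, $p$ is bounded by one on $[-1,1]$. By Bernstein's inequality it is bounded by $e^{d\beta}$ inside the ellipse $\{\cos(\theta+\mathrm i\beta):\theta\in\mathbb R\}$. For $\xi$ on the ellipse and $v\in[-1,1]$,

$$
|\xi-v|\ge\cosh\beta-1,\qquad|\xi-v|^2=(\cos\theta-v\cosh\beta)^2+(1-v^2)\sinh^2\beta .
$$

For $0\le w\le n$ we have $1-v^2\ge w/n$. The distance from $v$ to the ellipse is therefore at least $\max\{\beta^2/2,\ \beta\sqrt{w/n}\}$. Take $\beta=j/d$ and $\Lambda=d^2/n\le25\ell$. Cauchy's estimate and $j!\le j^j$ give

$$
|p^{(j)}(w)|\le\min\big\{(2e\Lambda/j)^j,\ (e^2\Lambda/w)^{j/2}\big\}.\tag{A1}
$$

Since $p_j(w)=p^{(j)}(w')$ for some $w'\in[w,w+j]$, the same bound holds for $p_j(w)$ when $w+j\le n$. This proves the first part of (4).

For $w\le j$, combine $\binom{2w+j}j\le8^j$ with the first bound in (A1). For $w>j$, combine $\binom{2w+j}j\le(3ew/j)^j$ with the second. We obtain

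$$
\Phi_j\le(\lambda'\ell/j)^{2j}+(\lambda'\ell/j)^j\qquad(j\ge1)
$$

with an absolute constant $\lambda'$, and $\Phi_0\le1$. The second part of (4) follows from

$$
1+\sum_{j\ge1}(x/j)^{gj}\le e^{gx}\qquad(x\ge0,\ g=1,2,3).\tag{A2}
$$

This last inequality holds because $(x/j)^j\le x^j/j!$. ∎

## Appendix B: Mean and variance of the generalized estimator

### 1. Expansion and bias

Insert (1) into (5) and expand the multilinear polynomial $P$ about $(Z_i)_{i\notin A}$. Its derivative in a set $C$ of $j$ variables is $(-1/2)^jp_j(W)$, where $W$ is the Hamming-weight operator on $A^c\setminus C$. Therefore

$$
\widehat O(\tau)=\sum_{B,a,C,c}\chi_{B,a,C,c}\;\tau^{|B|-|C|}\,(-\tfrac12)^{|C|}\;|a\rangle\langle\bar a|\otimes Z_B\otimes|c\rangle\langle\bar c|\otimes p_{|C|}(W).\tag{B1}
$$

Here $B\subseteq A$, $C\subseteq A^c$, $a\in\{0,1\}^{A\setminus B}$ and $c\in\{0,1\}^C$, and a bar denotes the bitwise complement. The random variables $\chi$ are orthonormal and do not depend on $\tau$. The one with $B=C=\varnothing$ and $a=0$ equals $1$, so all the others have mean zero.

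It follows that $\mathbb E\,\widehat O(\tau)=\sigma^{\otimes A}\otimes p(W)$. This is within $2^{-\ell}\le\epsilon/2$ of $|y\rangle\langle x|$ in operator norm. Since $\sum_\nu\alpha_\nu=1$, a block has bias at most $\epsilon/2$.

### 2. Variance between settings

Write $\mu_j=\sum_\nu\alpha_\nu\tau_\nu^j$.

**Lemma 3.** *If $\mu_{b-j}^2\le2^{-b}\gamma_j$ for all integers $b,j\ge0$, then for every state*

$$
\mathbb E\,\Big|\sum_\nu\alpha_\nu\operatorname{Tr}\big(\rho\,\widehat O(\tau_\nu)\big)\Big|^2\le\sum_{j=0}^n\gamma_j\Phi_j .
$$

*Proof.* For $|C|=j$, define an operator on the active qubits by

$$
R_{C,c}=\sum_{z\in\{0,1\}^{A^c\setminus C}}p_j(|z|)\,\langle\bar c,z|\rho|c,z\rangle .
$$

The operators $2^{-|B|/2}|a\rangle\langle\bar a|\otimes Z_B$ are orthonormal as $(B,a)$ varies. By (B1) and Bessel's inequality, the second moment is at most

$$
\sum_j\gamma_j4^{-j}\sum_{|C|=j,\,c}\|R_{C,c}\|_2^2 .\tag{B2}
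$$

Let $\pi$ be the computational-basis distribution of the spectators. Positivity of $\rho$ gives $\|\langle v|\rho|v'\rangle\|_2\le\sqrt{\pi(v)\pi(v')}$ for spectator strings $v,v'$. Hence

$$
\|R_{C,c}\|_2\le\sum_w|p_j(w)|\,g_w(C,c),\qquad g_w(C,c)=\sum_{|z|=w}\sqrt{\pi(c,z)\,\pi(\bar c,z)} .
$$

By Cauchy–Schwarz,

$$
g_w(C,c)^2\le\sum_{|z|=|z'|=w}\pi(c,z)\,\pi(\bar c,z').
$$

The strings $(c,z)$ and $(\bar c,z')$ have weights in $[w,w+j]$ and differ in at most $2w+j$ places. The set $C$ is a $j$-subset of those places, and together with the two strings it determines $c$, $z$ and $z'$. Thus each ordered pair of strings occurs at most $\binom{2w+j}j$ times in the sum over $(C,c)$. Writing $\pi_w$ for the probability of a weight in $[w,w+j]$, we get

$$
\sum_{|C|=j,\,c}g_w(C,c)^2\le\binom{2w+j}j\pi_w^2 .
$$

Since $\sum_w\pi_w\le j+1$, Minkowski's inequality gives $\sum_{C,c}\|R_{C,c}\|_2^2\le(j+1)^2\Phi_j$. Insert this into (B2) and use $(j+1)^2\le4^j$. ∎

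### 3. Extrapolation weights

Let $L_\nu$ be the Lagrange basis polynomials for the nodes $\tau_0,\dots,\tau_{2J}$. Interpolating $\tau^{J+j}$ for $|j|\le J$ shows that $\alpha_\nu$ is $\tau_\nu^J$ times the coefficient of $\tau^J$ in $L_\nu$. The weights do not change when the nodes are rescaled, so we may bound them using nodes in $[1,2]$:

$$
\sum_\nu|\alpha_\nu|\le2^J\,3^{2J}\sum_{\nu=0}^{2J}\frac{(2J)^{2J}}{\nu!\,(2J-\nu)!}\le(72e^2)^J\le2^{10J}.\tag{B3}
$$

We have $\mu_j=\delta_{j0}$ for $|j|\le J$. For $j>J$, Eq. (B3) gives

$$
|\mu_j|\le(2^{11}\tau_0)^j\le2^{-j},\qquad\mu_{-j}^2\le(2^{20}/\tau_0^2)^j=u^j .
$$

Since $u\ge2$, the hypothesis of Lemma 3 holds with $\gamma_j=2^j$ for $j\le J$ and $\gamma_j=u^j$ for $j>J$. Now apply (4) with parameters $2$ and $2u$, and use $J\ge3\lambda u\ell$. The variance between settings is at most

$$
\sum_j2^j\Phi_j+2^{-J}\sum_j(2u)^j\Phi_j\le e^{2\lambda\ell}+2^{-J}e^{2\lambda u\ell}\le e^{2\lambda\ell}+1 .\tag{B4}
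$$

### 4. Shot noise

Orthonormality of the random coefficients gives the operator identity

$$
\mathbb E\,P(G)^2=\sum_{C\subseteq A^c}(2\tau)^{-2|C|}\,\mathbb 1_C\otimes p_{|C|}(W)^2 .
$$

Also $F_i^\dagger F_i=(1+\tau^2)\mathbb 1$. For $\tau\in[\tau_0,2\tau_0]$, Eqs. (4) and (A2) therefore bound the second moment of one shot by

$$
e^{tn}\Big[1+\sum_{j\ge1}\Big(\frac{e\lambda^2n\ell^2}{\tau_0^2\,j^3}\Big)^j\Big]\le\exp\Big[tn+O\big((n\ell^2/t)^{1/3}\big)\Big].
$$

The assumption $\kappa\ge\sqrt{n\ell}$ means that $\ell\le t^2n$. Hence this bound is $e^{O(\kappa)}$, and $J=O(\ell/t)=O(\kappa)$. By (B3), $e^{O(\kappa)}$ shots at each tilt make the shot-noise contribution to the variance at most one.

Together with (B4), a block has variance at most $e^{2\lambda\ell}+2=\epsilon^{-O(1)}$. It uses $2J+1=O(\ell n/\kappa)$ settings and $e^{O(\kappa)}$ copies. Since $\ell\le\kappa$, Lemma 1 proves Theorem 2. ∎

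## Appendix C: Subsets of Pauli settings

We prove Theorem 3. Let $q=\frac12\min\{1,\sqrt{\ell/k}\}$. Independently for each qubit, measure $Z$ with probability $q$, and otherwise measure $X$ or $Y$ with equal probability.

For an active qubit, let $F_i$ be $X/(1-q)$, $\mathrm iY/(1-q)$ or $0$, according as $X$, $Y$ or $Z$ is measured. For a spectator, let $G_i=\mathbb 1-(2/q)|1\rangle\langle1|$ if $Z$ is measured, and $G_i=\mathbb 1$ otherwise. Again $\mathbb EF_i=\sigma$ and $\mathbb EG_i=Z$.

The operator $Q=P(G)$ is diagonal both in the setting and in the computational basis, and its mean is $p(W)$. Consider its diagonal entry at a string of weight $v$. Only $v$ of the variables $G_i$ fluctuate there, each with variance $4(1-q)/q$. By multilinearity and (4), this entry has second moment

$$
\sum_j\binom vj\Big(\frac{1-q}q\Big)^jp_j(v-j)^2\le\sum_jq^{-j}\Phi_j\le e^{\lambda\ell/q}.
$$

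Form $Q'$ by setting to zero the eigenvalues of $Q$ whose modulus exceeds $4e^{\lambda\ell/q}/\epsilon$. This changes the mean by at most $\epsilon/4$ in operator norm. Thus $\bigotimes_{i\in A}F_i\otimes Q'$ is diagonal in the setting, and its mean is within $3\epsilon/4$ of $|y\rangle\langle x|$. For $|A|\le k$, its norm is at most

$$
\Gamma=4(1-q)^{-k}e^{\lambda\ell/q}/\epsilon=e^{O(\sqrt{k\ell}+\ell)} .
$$

We use the matrix Hoeffding inequality [18]. An average of $K$ independent, identically distributed $2^n\times2^n$ matrices of norm at most $\Gamma$ deviates from its mean by more than $\eta$ with probability at most $2^{n+1}e^{-K\eta^2/(32\Gamma^2)}$.

Take $\eta=\epsilon/4$ and $K=O(n\Gamma^2/\epsilon^2)$, and apply a union bound over at most $4^n$ elements. For some list of settings, every required $|y\rangle\langle x|$ is then within $\epsilon$, in operator norm, of an average of operators diagonal in those settings. This list works for all states. ∎

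## Appendix D: Lower bounds

### 1. The hard states

Let $m=\lfloor n/3\rfloor$ and $k=n-m$. We use the following theorem [14]: for $2^{-m}\le\eta\le1/3$, a real polynomial that approximates AND on $\{0,1\}^m$ to within $\eta$ has degree $\Omega(\sqrt{m\log(1/\eta)})$.

Take $\eta=4\epsilon$. Linear-programming duality gives an integer $D=\Omega(\sqrt{n\ell})$ and a real function $f$ on $\{0,1\}^m$ such that

$$
\sum_z|f(z)|=1,\qquad f(0)>4\epsilon,\qquad\widehat f(S):=\sum_zf(z)(-1)^{\sum_{i\in S}z_i}=0\quad\text{for }|S|<D .
$$

Note that $|\widehat f(S)|\le1$. By choosing $c_0$ small, we may assume $D\ge10\ell$.

Choose uniformly a $k$-set $A\subseteq[n]$ and strings $a\in\{0,1\}^A$ and $z_0\in\{0,1\}^{A^c}$. Identify $A^c$ with $[m]$ in increasing order, and put

$$
T=|a\rangle\langle\bar a|\otimes\sum_zf(z)\,|z\oplus z_0\rangle\langle z\oplus z_0|=2^{-m}\sum_{S\subseteq A^c}(-1)^{\sum_{i\in S}(z_0)_i}\,\widehat f(S)\;|a\rangle\langle\bar a|\otimes Z_S .\tag{D1}
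$$

The operator $\Xi=T+T^\dagger$ is traceless and has $\|\Xi\|_1=2$. Its entry at $x=(a,z_0)$, $y=(\bar a,z_0)$ is $f(0)$. Hence $\rho_\pm=(|\Xi|\pm\Xi)/2$ are states whose $(x,y)$ entries differ by more than $4\epsilon$.

An $(\epsilon,1/3)$-accurate protocol must therefore produce data whose total variation distance under $\rho_+$ and $\rho_-$ is at least $1/3$ on average. Finally, $k\ge2m$ implies

$$
\sum_{j\ge D}\binom n{k+j}\Big/\binom nk\le\sum_{j\ge D}2^{-j}=2^{1-D}.\tag{D2}
$$

### 2. Pauli settings: proof of (a)

By (D1), a Pauli setting distinguishes $\rho_+$ from $\rho_-$ only if it measures at least $D$ qubits in $Z$ and none of these lies in $A$. For any fixed setting, this has probability at most $(m/n)^D\le3^{-D}$. A design with $K$ settings must therefore have $K3^{-D}\ge1/3$. ∎

### 3. Deterministic lists: proof of (b)

For $U\subseteq[n]$, let $\mathcal H_U$ be the complex span of the Pauli strings whose support is exactly $U$. These spaces are mutually orthogonal. The operators diagonal in a product basis have a basis with exactly one member in each $\mathcal H_U$, namely the product of the measured observables on $U$.

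Let $\mathcal V$ be the span of the operators diagonal in one of $K$ given settings. Then $\mathcal V=\bigoplus_U\mathcal V_U$, with $\mathcal V_U\subseteq\mathcal H_U$ and $\dim\mathcal V_U\le K$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$.

For fixed $U$, the operators $e_{A,a,S}=2^{-m/2}|a\rangle\langle\bar a|\otimes Z_S$ with $A\sqcup S=U$ and $|A|=k$ are orthonormal in $\mathcal H_U$. The sum of $\|\Pi e_{A,a,S}\|_2^2$ over them is therefore at most $K$. The terms of (D1) lie in distinct spaces $\mathcal H_U$, so (D2) gives

$$
\mathbb E\,\|\Pi T\|_2^2\le\frac{2^{-m}}{2^k\binom nk}\sum_{j\ge D}\binom n{k+j}K\le2^{-n}K\,2^{1-D}.
$$

Since $\mathcal V$ is closed under adjoints, $\Pi\Xi$ is Hermitian and $\|\Pi\Xi\|_1\le2\cdot2^{n/2}\|\Pi T\|_2$. If $K\le\epsilon^22^D/8$, some choice of $(A,a,z_0)$ therefore has $\|\Pi\Xi\|_1\le\epsilon$.

For this choice, $\Xi'=\Xi-\Pi\Xi$ is orthogonal to $\mathcal V$, and in particular is traceless. It satisfies $\|\Xi'\|_1\le2+\epsilon$ and $|\Xi'_{xy}|>3\epsilon$. The states $(|\Xi'|\pm\Xi')/\|\Xi'\|_1$ have identical populations in all $K$ settings. Their $(x,y)$ entries differ by more than $6\epsilon/(2+\epsilon)>2\epsilon$, so no estimate is accurate for both.

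Hence $K>\epsilon^22^D/8\ge2^{D/2}$, where the last step uses $D\ge10\ell$. ∎

### 4. Copies: proof of (c)

Refine a separable POVM into elements $w_\psi|\psi\rangle\langle\psi|$, where each $\psi$ is a unit product vector and $\sum_\psi w_\psi=2^n$. Refinement cannot decrease total variation distance.

Put $h_i=\langle\psi|Z_i|\psi\rangle$, so that $|\langle\psi|\sigma_i|\psi\rangle|^2=(1-h_i^2)/4$. Averaging over $z_0$ removes the cross terms in (D1), which gives

$$
\mathbb E\,|\langle\psi|T|\psi\rangle|^2=4^{-n}\,\mathbb E_A\sum_{S\subseteq A^c}\widehat f(S)^2\prod_{i\in A}(1-h_i^2)\prod_{i\in S}h_i^2 .
$$

For each fixed $U=A\cup S$, the sum of the two products over all ways of splitting $U$ equals one. By (D2), the right side is at most $4^{-n}2^{1-D}$.

The total variation distance for one copy is at most $\sum_\psi w_\psi|\langle\psi|T|\psi\rangle|$. By Cauchy–Schwarz, its mean is at most $2^{(1-D)/2}$. Given the choice of POVMs, the outcomes on $N$ copies are independent, and total variation distance is subadditive. Hence $N2^{(1-D)/2}\ge1/3$. ∎

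### 5. Dependence on the error: proof of (d)

We may assume $\epsilon\le1/32$. Let $L=\lfloor1/(32\epsilon)\rfloor$, and choose $L$ distinct complementary pairs of strings $\{x_j,\bar x_j\}$. For $v\in[-1,1]^L$, consider the X-state

$$
\rho_v=\frac1{2L}\sum_{j=1}^L\Big(|x_j\rangle\langle x_j|+|\bar x_j\rangle\langle\bar x_j|+v_j|x_j\rangle\langle\bar x_j|+v_j|\bar x_j\rangle\langle x_j|\Big).
$$

The part that depends on $v$ lies in $\mathcal H_{[n]}$, so each setting reveals at most one linear functional of $v$. Fix all randomness of a design with $K\le L/2$ settings and of its estimator. The data are then equivalent to $\mathsf Mv$, where $\mathsf M$ has $r\le K$ linearly independent rows. Success requires estimating $v$ to within $\eta=2L\epsilon\le1/16$ in each coordinate.

Let $I$ index an $r\times r$ minor of $\mathsf M$ of largest modulus. The image of the cube under $\mathsf M$ has volume

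$$
2^r\sum_{|I'|=r}|\det\mathsf M_{I'}|\le2^{r+L}|\det\mathsf M_I| .
$$

The change of variables $v\mapsto(\mathsf Mv,v_{I^c})$ has Jacobian $|\det\mathsf M_I|$. For each value of $\mathsf Mv$, success confines $v_{I^c}$ to a cube of side $2\eta$. The estimator therefore succeeds on at most a fraction $2^L\eta^{L-r}\le2^{-L}<2/3$ of $[-1,1]^L$. Averaging over the fixed randomness contradicts accuracy, so $K>L/2$. ∎
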